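# One Lipschitz Probe Measures the Cost of Depth, up to Logarithms, for Output Layers of Type 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sonoda, Hashimoto, Ishikawa and Ikeda bound the statistical cost of depth $k$ by an entropy integral $\mathsf V_k$ of the hidden class. Their converse assumes that the output layer reproduces the hidden distances. We replace $\mathsf V_k$ by a quantity whose converse needs no such assumption: the largest normalized Rademacher complexity $\mathsf W_k$ of the hidden class seen through one fixed 1-Lipschitz function.

For every metric state space, hidden class, depth and sample of size $n$, and for every output class whose increments have type 2 with constant $\tau$, depth adds at most $O(\tau\mathsf W_k\log^4n/\sqrt n)$ to the Rademacher complexity. In the worst case over these output classes it adds at least $\tau\mathsf W_k/\sqrt n$. For a ramp loss, a corresponding lower bound holds for every learning algorithm. Always $\mathsf W_k\le12\mathsf V_k$, and $\mathsf W_k$ can stay bounded while $\mathsf V_k$ grows like $\sqrt k$.

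The type-2 condition is stronger than the earlier sub-Gaussian condition, but it covers both families of output layers for which that condition was verified. We prove that the sub-Gaussian condition alone does not suffice, and that some power of $\log n$ is necessary.

## 1 Introduction

How much does the estimation error grow when layers are added to a network? Sonoda et al. (2026) answer with the metric entropy of the set of compositions; Sonoda (2026) is the blueprint of their formalization. Entropy counts the hidden maps that differ on the sample, including differences that no output layer can turn into overfitting. This paper asks for a quantity that bounds the cost of depth from both sides for every hidden class.

**The model.** Hidden layers are self-maps of a metric space $\mathcal X$, taken from a class $F$. The compositions of at most $k$ layers form the word ball $B(k,F)$. A class $H$ of real-valued output layers gives the hypothesis class $\mathcal H_k=H\circ B(k,F)$. By the cost of depth we mean the increase $\hat{\mathfrak R}_S(\mathcal H_k)-\hat{\mathfrak R}_S(H)$ in empirical Rademacher complexity.

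**Results.** Call a 1-Lipschitz function $\varphi:\mathcal X\to\mathbb R$ a *probe*. The *probe complexity* $\mathsf W_k$ measures how well $\varphi\circ B(k,F)$ fits random signs, for the best probe chosen before the signs are drawn.

1. (Section 3.) If the increments of $H$ have type 2 with constant $\tau$, the cost of depth is at most $C\tau\log^4(en)\mathsf W_k/\sqrt n$. For linear readouts of Lipschitz Hilbert-space features the exponent is $3/2$. In the worst case over output classes, the bound is attained up to the logarithm for every hidden class and every sample.
2. (Section 4.) Probe complexity and entropy can grow at different rates. We give two-generator examples with $\mathsf V_k\asymp\sqrt k$ in which $\mathsf W_k$ is bounded, or has a long plateau. No function of the empirical distances between hidden maps determines the cost of depth.
3. (Section 5.) Under the earlier sub-Gaussian condition alone, the new bound can fail by a factor $n^{1/4}$, up to logarithms. For linear readouts, a factor $(\log n)^{1/11}$ is necessary.

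**Relation to earlier bounds.** The closest result is Theorem 1 of Sonoda et al. (2026), which corresponds to Theorems 98, 102 and 118 of the blueprint. We improve its hidden–output decomposition for output layers of type 2. Our converse drops its realization hypothesis by taking the worst case over output layers, and it extends from the complexity of a class to the risk of every algorithm.

The chain rules of Maurer (2014), Tripuraneni et al. (2020) and Chu and Raginsky (2023) treat Euclidean hidden states. They charge the Gaussian or Rademacher average of all hidden coordinates, which dominates probe complexity by vector contraction (Maurer, 2016). For linear readouts, Krahmer et al. (2014) replace the empirical distance by an operator norm. In Example 2 all these hidden terms grow like $\sqrt k$, while $\mathsf W_k$ stays bounded. Our type-2 constant is a uniform version of the average of Lipschitz quotients introduced by Maurer (2014).

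**Background.** Measuring a metric object through its real Lipschitz images is the idea of the observable diameter (Gromov, 1999). Reductions to binary probes are classical in multiclass learning (Ben-David et al., 1995), where the probe may vary with the sample point. Our Lemma 8 is a weighted version of the sup-norm entropy argument of Rudelson and Vershynin (2006, Theorem 4.4), which refines Alon et al. (1997). The main new steps are the construction of landmarks in Lemma 7 and their use at all scales in Appendix B.3.

**Roadmap.** Section 2 gives the definitions, and Sections 3–5 state the results. Appendix A collects standard tools. Appendices B–D prove the main theorem, and Appendices E–F prove the propositions.

## 2 Setting

**Classes and complexity.** Let $(\mathcal X,d)$ be a metric space and $S=(x_1,\dots,x_n)$ a sample, with $n\ge2$. Put $\lambda=\log(en)$. The word ball $B(k,F)$ contains the identity, and $H$ is nonempty. With independent uniform signs $\sigma_i$, write
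$$\hat{\mathfrak R}_S(G)=\mathbb E\sup_{g\in G}\frac1n\sum_i\sigma_ig(x_i),\qquad d_S(f,g)^2=\frac1n\sum_id(f(x_i),g(x_i))^2 .$$
The letters $C,c$ denote positive universal constants, which may change from line to line. The symbol $\asymp$ hides only such constants.

**The entropy bound.** Let $Z_g=\sup_{h\in H}n^{-1}\sum_i\sigma_ih(g(x_i))$. Sonoda et al. (2026) assume that, for all compositions $f,g$ and all $a>0$,
$$\mathbb P(|Z_f-Z_g|>a)\le2\exp\Big(-\frac{na^2}{2L_H^2d_S(f,g)^2}\Big).\tag{1}$$
They deduce
$$\hat{\mathfrak R}_S(\mathcal H_k)\le\hat{\mathfrak R}_S(H)+\frac{12L_H}{\sqrt n}\mathsf V_k(S),\qquad \mathsf V_k(S)=\int_0^{\operatorname{diam}_SB(k,F)}\sqrt{\log N(B(k,F),d_S,\varepsilon)}\,d\varepsilon,\tag{2}$$
where $N$ is the covering number.

**Probe complexity.** Define
$$\mathsf W_k(S)=\sqrt n\,\sup_{\varphi\text{ a probe}}\hat{\mathfrak R}_S\big(\varphi\circ B(k,F)\big).$$
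By Hoeffding's inequality, $H=\{\varphi\}$ satisfies (1) with $L_H=1$. Since $\hat{\mathfrak R}_S(\{\varphi\})=0$, (2) gives
$$\mathsf W_k(S)\le12\,\mathsf V_k(S).$$

The definition also has a form that mentions only hidden states. Let $\sigma\mapsto g_\sigma\in B(k,F)$ be a rule that trains the hidden layers on random labels. Let $I$ be an independent uniform index, and let $\mu^\pm$ be the law of $g_\sigma(x_I)$ given $\sigma_I=\pm1$. Then
$$\mathbb E\,\sigma_I\varphi(g_\sigma(x_I))=\tfrac12\int\varphi\,d(\mu^+-\mu^-).$$
By Kantorovich duality, $2\mathsf W_k(S)/\sqrt n$ is the supremum, over such rules, of the 1-Wasserstein distance between $\mu^+$ and $\mu^-$.

**Assumption T (Output increments of type 2).** There is $\tau>0$ such that, for all $q\ge1$ and all $y,z\in\mathcal X^q$,
$$\mathbb E\sup_{h\in H}\Big|\sum_{i=1}^q\sigma_i\big(h(y_i)-h(z_i)\big)\Big|\le\tau\Big(\sum_{i=1}^qd(y_i,z_i)^2\Big)^{1/2}.$$

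The constant $\tau$ depends only on $H$ and the metric. The assumption holds in the following cases.

- Linear readouts $\{\langle v,\Phi(\cdot)\rangle:\|v\|\le1\}$ of an $L$-Lipschitz map $\Phi$ into a Hilbert space, with $\tau=L$.
- Finite classes of $L$-Lipschitz functions, with $\tau=L\sqrt{2\log(2|H|)}$.
- Dual-ball readouts of an $L$-Lipschitz map into a Banach space with type-2 constant $T_2$, with $\tau=T_2L$.

The first two are the families for which the blueprint verifies (1), in its Theorems 113 and 115, with constants of the same order.

Taking $q=1$ shows that each $h\in H$ is $\tau$-Lipschitz. The bounded-differences inequality, applied to the supremum in Assumption T, then gives (1) with $L_H=2\tau$.

## 3 The cost of depth and the probe complexity of $B(k,F)$

The theorem places no condition on the hidden layers or on the dimension or diameter of the state space.

**Theorem 1 (Two-sided bound on the cost of depth).** Fix a metric space $\mathcal X$, a hidden-layer class $F$, a depth $k\ge0$ and a sample $S$.

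(i) *(Hidden–output decomposition.)* Under Assumption T,
$$\hat{\mathfrak R}_S(\mathcal H_k)\le\hat{\mathfrak R}_S(H)+\frac{C\tau}{\sqrt n}\min\big\{\lambda^4\,\mathsf W_k(S),\ \mathsf V_k(S)\big\}.$$
For linear readouts of an $L$-Lipschitz map into a Hilbert space, this holds with $\tau=L$ and with $\lambda^{3/2}$ in place of $\lambda^4$.

(ii) *(Converse for every hidden class.)* Let $H$ range over the classes that satisfy Assumption T with $\tau=1$ and have $\hat{\mathfrak R}_S(H)<\infty$. Then
$$\frac{\mathsf W_k(S)}{\sqrt n}\le\sup_H\Big[\hat{\mathfrak R}_S\big(H\circ B(k,F)\big)-\hat{\mathfrak R}_S(H)\Big]\le C\lambda^4\,\frac{\mathsf W_k(S)}{\sqrt n}.$$

(iii) *(Converse for every algorithm.)* Suppose $0<\mathsf W_k(S)<\infty$. There are a probe $\varphi$ and a bounded 1-Lipschitz ramp loss, with labels in $\mathbb R\times\{\pm1\}$, for which the following holds. For every algorithm that maps $n$ independent examples to a predictor $\hat f$, proper or not, some distribution with inputs among the points of $S$ satisfies
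$$\mathbb E\,\mathrm{Risk}(\hat f)-\inf_{g\in B(k,F)}\mathrm{Risk}(\varphi\circ g)\ge\frac{c\,\mathsf W_k(S)}{\lambda^{3/2}\sqrt n}.$$

**What the theorem says.** The $\mathsf V_k$ branch of (i) is (2). The main content is the $\mathsf W_k$ branch. On its left side, the output layer is chosen together with the hidden layers after the signs are seen. On its right side, the hidden layers face one fixed probe. The lower bound in (ii) follows at once from the definition of $\mathsf W_k$.

For a bounded $\beta_\ell$-Lipschitz loss, depth enters the estimation term of the blueprint's excess-risk bound (Theorem 98) only through $4\beta_\ell\hat{\mathfrak R}_S(\mathcal H_k)$. Part (i) can be substituted there directly. Part (iii), a standard shattering argument, shows that no algorithm improves the resulting term by more than logarithms, in the worst case over samples, output layers and losses. A particular output class may of course pay less.

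## 4 How probe complexity grows with depth

The first example shows that the distances $d_S$ do not contain enough information to determine the cost.

**Example 2 (Equal entropy, different cost).** Let $(e_u)$ be orthonormal vectors indexed by the finite binary words. The states are the pairs $(e_u,z)$, with $z$ in the unit ball of $\ell_2$, under the Hilbert metric. The two layers $(e_u,z)\mapsto(e_{ua},z)$, $a\in\{0,1\}$, preserve distances.

Take $x_i=(e_\emptyset,z_i)$ and $1\le k\le n$. Whatever the $z_i$ are, distinct compositions lie at $d_S$-distance $\sqrt2$. Hence $\mathsf V_k\asymp\sqrt k$.

- If the $z_i$ lie on a segment, then $\mathsf W_k\le C$. Indeed, for a fixed probe, the functions $\varphi\circ g$ are 1-Lipschitz on the segment and take values in a common interval of length 3. That class of functions has a bounded entropy integral.
- If the $z_i$ are orthonormal, then $\mathsf W_k\asymp\sqrt k$. The reachable states are 1-separated, so every $\{0,1\}$-valued function on them extends to a probe. Inequality (5) below gives the lower bound.

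A gap can also occur when each hidden map scatters the sample in a high-dimensional space.

**Proposition 3 (A profile with a plateau).** For all large $n$ and all integers $r$ with $C\lambda\le r\le n$, there are a finite metric space of diameter at most 2, two hidden layers and a sample $S$ such that, for $1\le k\le n/10$,
$$\mathsf V_k(S)\asymp\sqrt k,\qquad \mathsf W_k(S)\asymp\sqrt{\min\{k,r\}}+\sqrt{k/r}.$$

The states in this construction carry random positions in an $r$-dimensional cube. Up to depth of order $r$ they remain separated, and a probe can label them freely. Beyond that depth, concentration of measure forces every probe to be nearly constant on most of them. The profile is therefore flat, up to constants, between depths $r$ and $r^2$. The gain $1/\sqrt r$ in the last term is the isoperimetric effect used by Bubeck and Sellke (2021).

## 5 Limits of the decomposition

**Proposition 4 (Condition (1) does not suffice).** For all large $n$ there are $\mathcal X,F,k,S$ and a class $H$ of 1-Lipschitz functions such that (1) holds on $S$ with $L_H\le C$, and
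$$\hat{\mathfrak R}_S(H)\le Cn^{-1/2},\qquad \mathsf W_k(S)/\sqrt n\le Cn^{-1/4},\qquad \hat{\mathfrak R}_S(\mathcal H_k)\ge c .$$

**Proposition 5 (A logarithm is necessary).** For all large $n$ there are a Euclidean space $\mathcal X$, a finite class $F$ and a sample $S$ such that $H=\{\langle v,\cdot\rangle:\|v\|\le1\}$ satisfies
$$\hat{\mathfrak R}_S(\mathcal H_1)-\hat{\mathfrak R}_S(H)\ge c(\log n)^{1/11}\,\frac{\mathsf W_1(S)}{\sqrt n}>0 .$$

The best exponent of $\lambda$ in Theorem 1(i) thus lies between $1/11$ and $4$, and between $1/11$ and $3/2$ for linear readouts. We do not determine it.

## Appendix A. Tools and a finite reduction

### A.1 Bernoulli averages

For $U\subset\mathbb R^n$, $u\in\mathbb R^n$ and $p\ge2$, put
$$b(U)=\mathbb E\sup_{u\in U}\langle\sigma,u\rangle,\qquad \|u\|_{(p)}=\big(\mathbb E|\langle\sigma,u\rangle|^p\big)^{1/p}.$$
We use the following facts. For (B1), (B2) and the standard inequalities named later, see Ledoux and Talagrand (1991).

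**(B1)** The functional $b$ is additive on Minkowski sums and invariant under translation and reflection. It does not increase when a 1-Lipschitz function is applied to each coordinate. Also $b(U)\le\sqrt{2\log|U|}\max_U\|u\|_2$.

**(B2)** The norm $\|u\|_{(p)}$ is nondecreasing in each $|u_i|$ and is at most $\min\{\|u\|_1,\sqrt p\|u\|_2\}$. Hypercontractivity gives $\|u\|_{(m)}\le\sqrt{2m/p}\,\|u\|_{(p)}$ for $m\ge p$. Finally, $\mathbb E|\langle\sigma,u\rangle|\ge\max\{\|u\|_\infty,\|u\|_2/\sqrt2\}$.

**(B3)** *Sudakov minoration* (Talagrand, 1993; in this form, Latała and Tkocz, 2015, Theorem 5 of the arXiv version). There is a universal $K$ with the following property. If $b(U)\le a$, then every subset of $U$ with pairwise $\|\cdot\|_{(p)}$-distances greater than $Ka$ has fewer than $e^p$ points. In particular, fewer than $e^p$ balls of radius $Ka$ cover $U$.

**(B4)** *Chaining.* Let $J=\lceil\log_2n\rceil$. Suppose that, for each $m=2,4,\dots,2^J$, a finite set $U$ is covered by at most $e^{35m}$ balls of radius $\rho_m$ in $\|\cdot\|_{(m)}$. Then
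$$b(U)\le C\Big(\max_U\|u\|_2+\sum_m\rho_m\Big).$$

To prove (B4), let $\pi_mu$ be a centre covering $u$, and telescope from $\pi_2u$ to $\pi_{2^J}u$. The link $\pi_mu-\pi_{m/2}u$ takes at most $e^{70m}$ values and has $\|\cdot\|_{(m)}$-norm at most $\rho_m+2\rho_{m/2}$. The expected maximum of $N$ variables is at most $N^{1/m}$ times their largest $L_m$-norm. This bounds the links and the initial term. For the remainder, use $\|v\|_1\le2\|v\|_{(m)}$ when $m\ge n$.

### A.2 Reduction to finite sets

Let $s=(x_1,\dots,x_n)$ and $T=\{(g(x_i))_{i\le n}:g\in B(k,F)\}$, so that $s\in T$. For $t\in T$ write $\varphi(t)=(\varphi(t_i))_{i\le n}$. With $w=\sqrt n\,\mathsf W_k(S)$,
$$b(\varphi(T))\le w\quad\text{for every probe }\varphi.\tag{3}$$
We repeatedly use McShane's theorem: a real Lipschitz function on a subset extends to the whole space with the same constant.

Since $b(H(T))\le b(H(s))+b(U)$ for
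$$U=\{h(t)-h(s):h\in H,\ t\in T\},$$
it suffices for Theorem 1(i) to bound $b(U)$. We may assume $w<\infty$ and, by scaling, $\tau=1$.

There are finitely many sign vectors. It is therefore enough to treat finite subsets of $H$ and of $T$, the latter containing $s$. Property (3) is preserved. In Appendices B and C we take $H$ and $T$ finite, and let $\mathcal X$ be the set of states that occur in $T$.

**Lemma 6 (Displacements).** For every $t\in T$, every $i$ and every probe $\varphi$,
$$d(t_i,s_i)\le2w,\qquad\|\varphi(t)-\varphi(s)\|_2\le2\sqrt2\,w.\tag{4}$$

*Proof.* By (3), $\frac12\mathbb E|\langle\sigma,\varphi(t)-\varphi(s)\rangle|=b(\{\varphi(t),\varphi(s)\})\le w$. Apply (B2), taking $\varphi=d(\cdot,s_i)$ for the first inequality. ∎

If $w=0$, then $T=\{s\}$ and there is nothing to prove. We assume $w>0$.

### A.3 Block codes

For $1\le j\le n$, split $\{1,\dots,n\}$ into $j$ blocks, each of size at least $n/(2j)$. For $u\in\{0,1\}^j$, let $\chi^u\in\{0,1\}^n$ equal $u_l$ on block $l$. By (B2),
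$$b\big(\{\chi^u:u\in\{0,1\}^j\}\big)=\frac12\sum_{l=1}^j\mathbb E\Big|\sum_{i\in\text{block }l}\sigma_i\Big|\ge\frac14\sqrt{jn}.\tag{5}$$

## Appendix B. Proof of the hidden–output decomposition

We first find landmark states such that the probes vanishing on them have small joint complexity. We then cover the output class on the landmarks, and combine the two estimates over all scales.

### B.1 Landmarks

**Lemma 7 (Landmarks).** For every $p\ge2\lambda$ there are a set $Q\subset\mathcal X$ containing the states of $s$, with $|Q|\le e^{2p}$, and a finite set $A\subset\mathbb R^n$ with $b(A)\le C\lambda w$, such that
$$\min_{a\in A}\|\varphi(t)-a\|_{(p)}\le C\lambda w$$
for every $t\in T$ and every probe $\varphi$ that vanishes on $Q$.

*Proof.* **Step 1: an extremal probe.** Fix $\Delta>0$. Call $(\theta,T')$ admissible if $\theta:\mathcal X\to[0,2\Delta]$ is a probe, $T'\subset T$, and the vectors $\theta(t)$, $t\in T'$, have pairwise $\|\cdot\|_{(p)}$-distances greater than $Kw$. By (3) and (B3), $|T'|<e^p$.

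Choose an admissible pair $(\theta,T_\Delta)$ that maximizes $|T_\Delta|$ over all admissible pairs. Let $Q_\Delta$ be the set of states occurring in $T_\Delta$, and put $E_\Delta=\theta(T_\Delta)$. Then $b(E_\Delta)\le w$.

Suppose a probe $\theta':\mathcal X\to[0,2\Delta]$ agrees with $\theta$ on $Q_\Delta$. Then
$$\theta'(t)\text{ lies within }Kw\text{ of }E_\Delta\text{ for every }t\in T.\tag{6}$$
Otherwise $(\theta',T_\Delta\cup\{t\})$ would be a larger admissible pair.

**Step 2: recovering one slice of another probe.** Let $\varphi$ be a probe vanishing on $Q_\Delta$. Put
$$\psi=\min\{\varphi_+,2\Delta\},\qquad\theta^+=\max\{\theta,\psi\},\qquad\theta^-=\min\{\theta,2\Delta-\psi\}.$$
Both $\theta^\pm$ are probes with values in $[0,2\Delta]$ that agree with $\theta$ on $Q_\Delta$. So (6) applies to both. Moreover,
$$\min\{\theta^+,2\Delta-\theta^-\}=\max\big\{\psi,\min\{\theta,2\Delta-\theta\}\big\},$$
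and the inner minimum is at most $\Delta$. With $\Gamma(y,z)=(\min\{y,2\Delta-z\}-\Delta)_+$, it follows that
$$\Gamma(\theta^+,\theta^-)=\min\{(\varphi-\Delta)_+,\Delta\}=:\varphi_\Delta .$$

Let $A_\Delta=\{\Gamma(y,z):y,z\in E_\Delta\}$, with $\Gamma$ applied coordinatewise. The identity $2\min\{y,z\}=y+z-|y-z|$ and (B1) give $b(A_\Delta)\le2w$. Since $\Gamma$ is 1-Lipschitz in each argument, (6) and (B2) place $\varphi_\Delta(t)$ within $2Kw$ of $A_\Delta$.

**Step 3: adding the slices.** Use the scales $\Delta_l=2^{1-l}w$ for $1\le l\le J+1$. Let $Q$ consist of the states of $s$ and all the sets $Q_{\Delta_l}$. Then $|Q|\le n+n(J+1)e^p\le e^{2p}$.

If $\varphi$ vanishes on $Q$, then $|\varphi|\le2w$ by (4). Hence
$$0\le\varphi_+-\sum_l\varphi_{\Delta_l}\le\Delta_{J+1}\le w/n .$$
Evaluated on $t$, this remainder has $\ell_1$-norm at most $w$. Thus $\varphi_+(t)$ is within $(2K(J+1)+1)w$ of $A'=\sum_lA_{\Delta_l}$. The same holds for $(-\varphi)_+(t)$. Take $A=A'-A'$, which has $b(A)\le4(J+1)w$. ∎

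For $1\le j\le J$, put $p_j=2^j\lambda$. Let $Q_j,A_j$ be given by Lemma 7 with $p=p_j$, and let $P_j=Q_1\cup\dots\cup Q_j$. Then $|P_j|\le e^{3p_j}$.

### B.2 Covering the output class on the landmarks

**Lemma 8 (A simultaneous cover).** For $2\le m\le2n$ there is $\hat H\subset H$ with $|\hat H|\le e^{33m}$ and the following property. For every $h\in H$ there is $\hat h\in\hat H$ such that, for all $j\le J$, the function $h-\hat h$ is $C\lambda\sqrt{p_j/m}$-Lipschitz on $P_j$.

*Proof.* For a pair $\omega=(y,z)$ of distinct points of $P_J$, put
$$\partial_\omega h=\frac{h(y)-h(z)}{d(y,z)}\in[-1,1],\qquad a_\omega=7p_j,\qquad\gamma_\omega=\sqrt{a_\omega/m},$$
where $j$ is the least index with $y,z\in P_j$. Then $\sum_\omega e^{-a_\omega}\le\sum_je^{-p_j}\le1$.

Since $a_\omega\le14n\lambda$, there is an integer $N\le C\lambda$ with $2^N\ge3+2a_\omega$ for all $\omega$. Let $\hat H$ be a maximal subset of $H$ in which any two distinct members satisfy
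$$|\partial_\omega h-\partial_\omega h'|>2(N+1)\gamma_\omega\quad\text{for some }\omega.\tag{7}$$
Maximality gives the approximation property. It remains to bound $|\hat H|$.

A *threshold* is a pair $(\omega,v)$ with $v\in\gamma_\omega\mathbb Z$ and $[v,v+\gamma_\omega]\subset[-1,1]$. A function $h$ is *below* it if $\partial_\omega h\le v$, and *above* it if $\partial_\omega h\ge v+\gamma_\omega$. A class $G$ *shatters* a set of thresholds if its members realize every pattern of below and above. Let $\mathrm{sh}(G)$ be the number of shattered sets, including the empty set.

**Step 1: few sets are shattered.** Assumption T implies, for any pairs $\omega_i$ and weights $\alpha_i\ge0$,
$$\mathbb E\sup_{h\in H}\sum_i\sigma_i\alpha_i\partial_{\omega_i}h\le\sqrt2\,\Big(\sum_i\alpha_i^2\Big)^{1/2}.\tag{8}$$
To see this, let $d_i$ be the distance between the points of $\omega_i$, and repeat that pair $\lceil R\alpha_i^2/d_i^2\rceil$ times. The sum $\Sigma_i$ of its signs has the law of $\sigma_i|\Sigma_i|$. Apply Jensen's inequality to the $|\Sigma_i|$, divide by $\sqrt R$, and let $R\to\infty$. Since $\mathbb E|\Sigma_i|/\sqrt R\to\sqrt{2/\pi}\,\alpha_i/d_i$, (8) follows.

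If $\Theta$ is shattered, take the weights $\gamma_\omega$ for $(\omega,v)\in\Theta$. After subtracting the midpoints $v+\gamma_\omega/2$, which does not change the expectation, the left side of (8) is seen to be at least $\frac12\sum_\Theta\gamma_\omega^2$. Hence $\sum_\Theta a_\omega\le8m$.

Each $\omega$ carries at most $2/\gamma_\omega\le e^{a_\omega}$ thresholds. Therefore
$$\mathrm{sh}(\hat H)\le e^{16m}\prod_{(\omega,v)}\big(1+e^{-2a_\omega}\big)\le e^{16m+1}.\tag{9}$$

**Step 2: separated classes split.** Let $G\subset\hat H$ have at least two members. We find a threshold whose below and above parts $G_-,G_+$ are nonempty and satisfy
$$\sqrt{|G_-|}+\sqrt{|G_+|}\ge\sqrt{|G|}.\tag{10}$$

Two independent uniform members of $G$ differ with probability at least $1/2$. So some fixed $\omega$ witnesses (7) with probability at least $e^{-a_\omega}/2$. Let $\xi=\partial_\omega h$ for uniform $h\in G$, and let $\mu$ be a median of $\xi$. One of the two events $\pm(\xi-\mu)>(N+1)\gamma_\omega$ has probability at least $e^{-a_\omega}/8$. The grid is symmetric, so we may assume it is the upper one.

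Let $v_0$ be the least point of $\gamma_\omega\mathbb Z$ with $v_0\ge\mu$. Put $v_l=v_0+l\gamma_\omega$ and $q_l=\mathbb P(\xi>v_l)$. Then
$$q_0\le\tfrac12,\qquad q_N\ge e^{-a_\omega}/8\ge2^{-2^N}.$$
Consequently $q_{l+1}\ge q_l^2$ for some $l<N$. At $(\omega,v_l)$, the fraction of $G$ below is $1-q_l\ge1/2$, and the fraction above is at least $q_{l+1}>0$. Since $\sqrt{1-q_l}+q_l\ge1$, (10) holds.

**Step 3: many sets are shattered.** A set shattered by $G_-$ or $G_+$ is shattered by $G$, and it does not contain the splitting threshold. If both parts shatter it, adding the splitting threshold gives a further set shattered by $G$. Thus $\mathrm{sh}(G)\ge\mathrm{sh}(G_-)+\mathrm{sh}(G_+)$.

Induction with (10) gives $\mathrm{sh}(G)\ge\sqrt{|G|}$. By (9), $|\hat H|\le e^{32m+2}\le e^{33m}$. ∎

### B.3 Combining the scales

*Proof of Theorem 1(i), general case.* Fix $m\in\{2,4,\dots,2^J\}$ and take $\hat H$ from Lemma 8. Write its Lipschitz bounds as $\eta_j=C_1\lambda\sqrt{p_j/m}$, with $C_1\ge2$. Let $j_*$ be the number of indices $j\ge1$ with $p_j\le m$. Then $0\le j_*<J$ and $\eta_{j_*+1}\ge2$.

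Given $h\in H$, take its approximant $\hat h$. For $j\le j_*$, let $\varphi_j$ be an $\eta_j$-Lipschitz extension of $(h-\hat h)|_{P_j}$ to $\mathcal X$. Put $\varphi_{j_*+1}=h-\hat h$, which is 2-Lipschitz and hence $\eta_{j_*+1}$-Lipschitz.

Each difference $\varphi_{j+1}-\varphi_j$ is $3\eta_j$-Lipschitz and vanishes on $P_j$, which contains $Q_j$ and the states of $s$. Therefore
$$h(t)-h(s)=\big[\hat h(t)-\hat h(s)\big]+\big[\varphi_1(t)-\varphi_1(s)\big]+\sum_{j\le j_*}(\varphi_{j+1}-\varphi_j)(t).$$
We cover the three terms in the norm $\|\cdot\|_{(m)}$, as $h$ and $t$ vary.

*First term.* Each $\hat h$ is a probe. By (3) and (B3), at most $e^{33m}e^m$ balls of radius $Kw$ suffice.

*Second term.* By (4) and (B2), its norm is at most $2\sqrt{2m}\,\eta_1w\le C\lambda^{3/2}w$.

*Third term.* By Lemma 7 and (B2), its distance from the fixed set $A=\sum_{j\le j_*}3\eta_jA_j$ is at most
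$$\sum_{j\le j_*}3\eta_j\sqrt{2m/p_j}\cdot C\lambda w\le C\lambda^3w .$$
The $\eta_j$ grow geometrically, so $\sum_{j\le j_*}\eta_j\le C\lambda$ and $b(A)\le C\lambda^2w$. By (B3), at most $e^m$ balls of radius $C\lambda^2w$ cover $A$.

Altogether, at most $e^{35m}$ balls of radius $C\lambda^3w$ cover $U$. Also $\max_U\|u\|_2\le2\sqrt2w$ by (4). Now (B4) gives $b(U)\le C\lambda^4w$. Dividing by $n$ proves the $\mathsf W_k$ branch. The $\mathsf V_k$ branch is (2) with $L_H=2\tau$. ∎

## Appendix C. Linear output layers

Here a shifted Gaussian functional serves as the probe. The change of measure is the one used in the standard proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3).

*Proof of Theorem 1(i), linear case.* Let $L=1$, and work in the finite-dimensional span of $\Phi(\mathcal X)$. Let $M_t$ be the matrix with rows $\Phi(t_i)-\Phi(s_i)$. Every element of $U$ has the form $M_tv$ with $\|v\|\le1$. Put $D=\max_t\|M_t\|_{\mathrm F}$.

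Let $\xi$ be a standard Gaussian vector. For $Y\subset\mathcal X$, let $\Lambda_Y(\xi)$ be the Lipschitz constant of $\langle\xi,\Phi(\cdot)\rangle$ on $Y$. A union bound gives
$$\mathbb P(\Lambda_Y(\xi)>a)\le|Y|^2e^{-a^2/2}.\tag{11}$$
If $Y$ consists of the states of $s$ and $t$, then (4) gives $\|M_t\xi\|_2\le2\sqrt2\,w\Lambda_Y(\xi)$. Taking second moments yields $D\le C\sqrt\lambda\,w$.

Let $m\ge\max\{2,\lambda\}$ and $\rho=6Kw+4D$. Suppose $U$ contains $N=\lceil e^{3m}\rceil$ points $u_l=M_{t^l}v_l$ with pairwise $\|\cdot\|_{(m)}$-distances greater than $\rho$. Let $Y$ consist of the states of $s,t^1,\dots,t^N$, so that $|Y|\le e^{4m}$. Define the events
$$E_l=\big\{\Lambda_Y(\xi)\le6\sqrt m,\ \ \|M_{t^l}\xi-\sqrt m\,u_l\|_2\le2D\big\}.$$

Under the Gaussian law shifted by $\sqrt m\,v_l$, the event $E_l$ has probability at least $1/2$, by (11) and Markov's inequality. The likelihood ratio has second moment at most $e^m$. By Cauchy–Schwarz, $\mathbb P(E_l)\ge e^{-m}/4$. Hence some $\xi$ belongs to at least $Ne^{-m}/4\ge e^m$ of the events.

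For this $\xi$, extend $\langle\xi,\Phi(\cdot)\rangle/(6\sqrt m)$ from $Y$ to a probe $\varphi$. Whenever $\xi\in E_l$, the vector $\varphi(t^l)-\varphi(s)$ is within $D/3$ of $u_l/6$ in $\|\cdot\|_{(m)}$. These vectors are therefore more than $\rho/6-2D/3=Kw$ apart. This contradicts (3) and (B3).

So at most $e^{3m}$ balls of radius $\rho$ cover $U$. For $m<\lambda$, one ball of radius $\sqrt m\,D$ suffices. By (B4),
$$b(U)\le C\lambda(w+D)\le C\lambda^{3/2}w.\qquad∎$$

## Appendix D. Proof of the converses

*Proof of Theorem 1(ii).* The upper bound is part (i). For the lower bound, each class $H=\{\varphi\}$ satisfies Assumption T with $\tau=1$ and has $\hat{\mathfrak R}_S(H)=0$. ∎

*Proof of Theorem 1(iii).* Choose a probe with $b(\varphi(T))\ge w/2$, where $T$ is the full set of Appendix A.2. By (4), the class $G=\{\varphi\circ g-\varphi:g\in B(k,F)\}$ is bounded by $2w$ on the points of $S$. Let $\mathrm{fat}(\gamma)\le n$ be its shattering dimension with margin $\gamma$ on these points.

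Mendelson and Vershynin (2003, Theorem 1) show that a class bounded by 1 has $L_2$ covering numbers at most $(2/\varepsilon)^{C\,\mathrm{fat}(c\varepsilon)}$, for every probability measure and $0<\varepsilon<1$. Rescale this estimate and insert it in Dudley's bound truncated at $\alpha=w/(16n)$:
$$\frac w{2n}\le4\alpha+\frac C{\sqrt n}\int_\alpha^{2w}\sqrt{\mathrm{fat}(c\varepsilon)\log(4w/\varepsilon)}\,d\varepsilon\le\frac w{4n}+\frac{C\lambda^{3/2}}{\sqrt n}\sup_{\gamma>0}\gamma\sqrt{\mathrm{fat}(\gamma)}.$$

Thus there are $\gamma>0$, distinct sample points $z_1,\dots,z_q$ and levels $a_1,\dots,a_q$ with two properties. First, $\gamma\sqrt q\ge c\mathsf W_k(S)/\lambda^{3/2}$. Second, for each $\theta\in\{\pm1\}^q$, some $g\in B(k,F)$ satisfies $\theta_i(\varphi(g(z_i))-a_i)\ge\gamma$ for all $i$.

We finish with Assouad's argument. Let $[\cdot]$ denote clipping to $[-\gamma,\gamma]$, and use the ramp loss $\ell(v,(a,y))=\gamma-y[v-a]$. Put $\beta=\frac14\sqrt{q/n}$. Under $P_\theta$, the input is uniform on the $z_i$, and its label is $(a_i,y)$ with $y\in\{\pm1\}$ of mean $\beta\theta_i$. The best risk in $\varphi\circ B(k,F)$ is $\gamma-\beta\gamma$. The excess risk of $\hat f$ is therefore
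$$\frac\beta q\sum_{i=1}^q\big(\gamma-\theta_i[\hat f(z_i)-a_i]\big).$$

Flipping one coordinate of $\theta$ changes $P_\theta^{\otimes n}$ by relative entropy $\frac nq\beta\log\frac{1+\beta}{1-\beta}\le\frac3{16}$. By Pinsker's inequality, the total variation distance is at most $1/2$. For uniform $\theta$, this gives $\mathbb E\,\theta_i[\hat f(z_i)-a_i]\le\gamma/2$. The average excess risk is then at least $\beta\gamma/2=\frac18\gamma\sqrt{q/n}$. ∎

## Appendix E. Proofs of Propositions 3 and 4

**Construction.** Put $k_0=\lfloor n/10\rfloor$. The states are the pairs $(i,u)$, with $i\le n$ and $u$ a binary word of length at most $k_0$. There are $M\le2^{n/10+1}$ words. The two layers append a letter, and they fix the states with $|u|=k_0$. Take $x_i=(i,\emptyset)$, and write $t^u=((i,u))_{i\le n}$.

Give each state an independent uniform position $\zeta(x)\in\{0,1\}^r$. With $\varrho$ the normalized Hamming distance, set
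$$d(x,y)=\varrho(\zeta(x),\zeta(y))+r^{-1/2}\qquad(x\ne y).$$
For $|u|=k_0$, let $Y_u=\{(i,u):\chi_i^u=1\}$.

For large $n$ and $r\ge C\lambda$, the following four properties hold together with positive probability.

**(a)** *Distinct $t^u$ have empirical distance at least $1/4$.* By Hoeffding's inequality, the failure probability is at most $M^2e^{-nr/8}$.

**(b)** *The states with $|u|\le r/20$ are $1/4$-separated.* The failure probability is at most $4n^22^{r/10}e^{-r/8}$.

**(c)** *For every 1-Lipschitz $\psi:\{0,1\}^r\to\{0,1/r,\dots,1\}$, with mean $\bar\psi$, fewer than $4^r$ words satisfy $\sum_i(\psi(\zeta(i,u))-\bar\psi)^2>3n/r$.* The bounded-differences inequality gives $\mathbb Ee^{r(\psi-\bar\psi)^2}\le3$. So each word satisfies the displayed inequality with probability at most $e^{-n}$, independently of the others. The failure probability is at most $(r+1)^{2^r}(Me^{-n})^{4^r}$.

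**(d)** *For every $Y_u$ and every word $u'$, at most $20n/r$ states of $t^{u'}$ outside $Y_u$ are at distance less than $1/4$ from $Y_u$.* Given the positions of $Y_u$, these events are independent, each with probability at most $ne^{-r/8}\le e^{-r/10}$. The failure probability is at most $M^22^ne^{-2n}$.

Fix such a realization.

*Proof of Proposition 3.* At depth $k\le k_0$ there are between $2^k$ and $2^{k+1}$ tuples $t^u$. By (a), $\mathsf V_k\asymp\sqrt k$.

For the lower bound on $\mathsf W_k$, suppose that the states with $|u|=j\le k$ are $\delta$-separated. Then $(i,u)\mapsto\delta\chi_i^u$ extends to a probe, and (5) gives $\mathsf W_k\ge\delta\sqrt j/4$. Use $(j,\delta)=(k,r^{-1/2})$ and, by (b), $(j,\delta)=(\min\{k,\lfloor r/20\rfloor\},1/4)$.

For the upper bound, let $\varphi$ be a probe. The function
$$\psi_0(z)=\min_x\{\varphi(x)+\varrho(z,\zeta(x))\}$$
is 1-Lipschitz on the cube, and $|\psi_0\circ\zeta-\varphi|\le r^{-1/2}$. Subtract its minimum and round down to a multiple of $1/r$. This preserves the Lipschitz bound and yields a function to which (c) applies.

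Hence, after a constant is subtracted from $\varphi$, all vectors $\varphi(t^u)$ have Euclidean norm at most $3\sqrt n$. All but $4^r$ of them have norm at most $4\sqrt{n/r}$. Apply (B1) to the two groups, each with the origin added, and sum the bounds:
$$\mathsf W_k\le C\big(\sqrt{\min\{k,r\}}+\sqrt{k/r}\big).\qquad∎$$

*Proof of Proposition 4.* Take $r=\lceil\sqrt n\rceil$ and $k=k_0$. By Proposition 3, $\mathsf W_k\le Cn^{1/4}$.

Let $H$ consist of the functions $h_u=(\frac14-\operatorname{dist}(\cdot,Y_u))_+$ for $|u|=k_0$, with $h_u=0$ if $Y_u$ is empty. By (d),
$$\big\|h_u(t^{u'})-\tfrac14\chi^u\,\mathbf 1\{u=u'\}\big\|_1\le5\sqrt n .$$
Thus $\hat{\mathfrak R}_S(H)\le5/\sqrt n$. By (5),
$$\hat{\mathfrak R}_S(\mathcal H_k)\ge\tfrac1{16}\sqrt{k_0/n}-5/\sqrt n\ge c.$$

Every composition $g$ sends the sample to some $t^{u'}$. Hence $|Z_g|\le|\langle\sigma,\chi\rangle|/(4n)+5/\sqrt n$ for some $\chi\in\{0,1\}^n$ depending only on $g$. So $Z_g$ has sub-Gaussian norm at most $C/\sqrt n$. By (a), two compositions either agree on $S$ or have $d_S$-distance at least $1/4$. Condition (1) follows with a universal $L_H$. ∎

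## Appendix F. Proof of Proposition 5

**Construction.** Put
$$\delta=(\log n)^{-1/11},\quad m=\lceil\delta^{-6}\rceil,\quad r=\lceil16m\delta^{-4}\rceil,\quad R=\sqrt m/16,\quad\kappa=r/R^2 .$$
Then $\delta^{-4}\le\kappa\le C\delta^{-4}$. Normalized random sign vectors and Hoeffding's inequality provide unit vectors $v_u\in\mathbb R^r$, for $u\in\{0,1\}^m$, with $|\langle v_u,v_{u'}\rangle|\le\delta^2/2$ whenever $u\ne u'$.

Let $Z\sim N(0,\kappa^{-1}I_r)$. We choose distinct points $x_1,\dots,x_n$ in the ball of radius $R$ whose empirical law is within 1-Wasserstein distance $4\delta^2$ of the law of $Z$. Each of the following four steps costs at most $\delta^2$.

1. Project $Z$ onto the ball. The cost is $\mathbb E(\|Z\|-R)_+\le\kappa^{-1/2}$, since $\mathbb E\|Z\|\le R$ and $\operatorname{Var}\|Z\|\le1/\kappa$.
2. Round to a $\delta^2$-net of the ball, of size at most $(3R/\delta^2)^r=n^{o(1)}$.
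3. Round the masses to multiples of $1/n$. The cost is at most $2Rn^{-1+o(1)}$.
4. Perturb repeated points to make them distinct.

Let $F$ consist of Lipschitz maps $f_u$ of $\mathbb R^r$ with $f_u(x_i)=x_i+\chi_i^uv_u$. Write $t^u=(f_u(x_i))_{i\le n}$.

**The cost is large.** We have $n\hat{\mathfrak R}_S(H)=\mathbb E\|\sum_i\sigma_ix_i\|\le R\sqrt n$. By the triangle inequality and (5), $n\hat{\mathfrak R}_S(\mathcal H_1)\ge\frac14\sqrt{mn}-R\sqrt n$. Therefore
$$\hat{\mathfrak R}_S(\mathcal H_1)-\hat{\mathfrak R}_S(H)\ge\tfrac18\sqrt{m/n}.\tag{12}$$

**The probe complexity is small.** By mollification, it suffices to consider smooth probes $\varphi$. Put
$$E_u=\{z:|\langle\nabla\varphi(z),v_u\rangle|\ge\delta\}.$$
If a point lies in $N$ of these sets, the Gram matrix of the corresponding $v_u$ gives $N\delta^2\le1+N\delta^2/2$. So $N\le2\delta^{-2}$, and $\sum_u\mathbb P(Z\in E_u)\le2\delta^{-2}$.

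Call $u$ exceptional if $\mathbb P(Z\in E_u)>\delta^4e^{-\kappa}$. At most $2\delta^{-6}e^\kappa$ words are exceptional. For any other $u$ and $0\le a\le1$, Cauchy–Schwarz with the Gaussian likelihood ratio gives
$$\mathbb P(Z+av_u\in E_u)\le\big(e^\kappa\,\mathbb P(Z\in E_u)\big)^{1/2}\le\delta^2 .$$
Integrating the gradient along the segment yields $\mathbb E(\varphi(Z+v_u)-\varphi(Z))^2\le2\delta^2$.

The function $z\mapsto(\varphi(z+v_u)-\varphi(z))^2$ is 4-Lipschitz, so its average over the sample is at most $18\delta^2$. Thus $\|\varphi(t^u)-\varphi(s)\|_2\le\delta\sqrt{18n}$ for nonexceptional $u$. For every $u$, this norm is at most $\sqrt n$.

Applying (B1) to the two groups, as in Appendix E, gives
$$\mathsf W_1(S)\le C\Big(\delta\sqrt m+\sqrt{\kappa+\log(1/\delta)}\Big)\le C\delta\sqrt m .$$
Also $\mathsf W_1(S)>0$ by (4). Together with (12), this proves the proposition. ∎
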